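\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\her}{\mathsf{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\lmin}{\lambda_{\mathrm{min}}}
\newcommand{\Jnc}{J_{\mathrm{nc}}}
\newcommand{\Jcvx}{J_{\mathrm{cvx}}}

\begin{document}
\title{The Limits of Hidden Convexity in Active Learning: \\
A Counterexample and a Short Corrected Proof for ARX Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the hidden convexity theorem of Chatzikiriakos, Song,
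Rank, and Iannelli, which states that an E-optimal periodic input for an
ARX system can be read off from the leading eigenvectors of the solution of
a semidefinite program. We show that the theorem is false as stated: for a
stable model with two inputs and every period $k\ge2$, the relaxation has a
gap and the extracted input is suboptimal. We then prove in one paragraph
that the conclusion does hold for a least-energy solution at which the
smallest eigenvalue is simple. Without this condition, we construct a real
input of period $k$ that loses $\mathcal{O}(k^{-2})$ per unit of energy
against the relaxation. This order cannot be improved.
\end{abstract}

\begin{keywords}
Input Design, Semidefinite Relaxation, E-Optimality
\end{keywords}

\section{Introduction}
Active learning shortens the identification of a dynamical system by
choosing each input on the basis of the data seen so far. For periodic
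inputs, this choice is a non-convex optimization problem~\cite{WJ20}.
Chatzikiriakos, Song, Rank, and Iannelli~\cite[Theorem~2]{CSRI25} state
that, for autoregressive systems with exogenous inputs (ARX), a global
optimizer can always be recovered from a semidefinite relaxation, and they
give a proof in five parts. We find that the statement is false, so that it
has no proof at full strength. We therefore give short proofs of two
corrected versions. We first describe the work on which they draw.

\paragraph*{Input design}
Reducing an input spectrum to a few sinusoids by Carath\'eodory's theorem
is classical~\cite{GP77}. So is the use of separate frequency lines for
different input directions, as in zippered multisines~\cite{RLMB09}.
Semidefinite relaxations for input design appear in~\cite{Man10}. The
periodic design problem studied here comes from~\cite{WJ20} and its
relaxation from~\cite{WSJ21}, where all eigenvectors of the relaxed
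solution are played one after another. This realizes the relaxed optimum as
the experiment length grows, but does not solve the problem for the given
period. In~\cite{IP26} the non-convexity is avoided by designing the
covariance of a random input.

\paragraph*{Rank of semidefinite solutions}
Bounding the rank of an optimizer by perturbing it within its range goes
back to~\cite{Bar95,Pat98}. Semidefinite packing problems have a solution
whose rank is at most that of the cost matrix~\cite{Sag11}. Closest to our
negative result is~\cite{TZ26}, which establishes gaps between low-rank and
relaxed maximizers of the smallest eigenvalue of a continuous-time
controllability Gramian. That problem has a single matrix variable, whereas
ours allows one rank-one matrix at every frequency. We are not aware of an
earlier correction of~\cite[Theorem~2]{CSRI25}.

\subsection{Contribution}
Theorem~\ref{th:counter} refutes~\cite[Theorem~2]{CSRI25} for every period
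$k\ge2$, with an example whose relaxed solution is unique.
Theorem~\ref{th:exact} recovers the conclusion under an added hypothesis,
which is satisfied when the relaxed solution is unique and the optimal
eigenvalue is simple. Its proof consists of one dimension count and one
perturbation. It uses no duality and solves neither optimization problem.
Theorem~\ref{th:round} drops the hypothesis and bounds the relaxation gap,
with the same order in the period and the energy as in the counterexample.
The finite sample bound~\cite[Theorem~1]{CSRI25} presupposes exact
solutions of the non-convex problem and is not examined here.

\subsection{Notation}
We write $[k]=\{0,\dots,k-1\}$ and read frequency indices modulo $k$. The
imaginary unit is $j$. The conjugate, conjugate transpose, entrywise real
part, spectral norm, and spectral radius of $M$ are $\overline{M}$,
$M^\her$, $\re M$, $\Vert M\Vert$, and $\rho(M)$. For Hermitian $M$, the
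smallest eigenvalue is $\lmin(M)$, and $M\succeq0$ ($M\succ0$) means
positive semidefinite (definite). The standard basis of $\R^2$ is
$e_1,e_2$.

\section{Preliminaries and problem statement}
The setting of~\cite{CSRI25} is the ARX system
\begin{equation}\label{eq:arx}
 y_t=\sum_{m=1}^{p}A_m^*y_{t-m}+\sum_{m=1}^{q}B_m^*u_{t-m}
 +\Sigma_w^{\frac12}w_t,
\end{equation}
with $y_t\in\R^{n_y}$, $u_t\in\R^{n_u}$, and independent standard Gaussian
$w_t$. The regressor $x_t\in\R^{n_x}$ stacks
$y_{t-1},\dots,y_{t-p},u_{t-1},\dots,u_{t-q}$. After $T$ samples, the least
squares estimates $\hat A_m,\hat B_m$ define a noise-free model, which in
terms of the regressor reads
\begin{equation}
 x_{t+1}=\Acal x_t+\Bcal u_t .
\end{equation}
Here $\Bcal$ copies $u_t$ to its place in $x_{t+1}$, so
$\Vert\Bcal\Vert=1$. The design criterion is based on the steady state of
this model, which calls for the following assumption.
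\begin{assumption}\label{ass:stable}
 The model satisfies $\rho(\Acal)<1$.
\end{assumption}

For a period $k$, define
\begin{equation*}
 R(\omega)\coloneqq(e^{j\omega}I-\Acal)^{-1},\qquad
 F(\omega)\coloneqq R(\omega)\Bcal,
\end{equation*}
and $F_\ell\coloneqq F(2\pi\ell/k)$. Note that
$F_{-\ell}=\overline{F_\ell}$ and that
\begin{equation*}
 \kappa\coloneqq\max_\omega\Vert R(\omega)\Vert\ge(1-\rho(\Acal))^{-1}\ge1.
\end{equation*}
Let $S\coloneqq\sum_{t=1}^Tx_tx_t^\top$. For a family
$U=\{U_\ell\}_{\ell\in[k]}$ of Hermitian $n_u\times n_u$ blocks, set
\begin{equation}
 M(U)\coloneqq S+\sum_{\ell\in[k]}F_\ell U_\ell F_\ell^\her
\end{equation}
and $J(U)\coloneqq\lmin(M(U))$. We call $\sum_\ell\Tr U_\ell$ the
\emph{energy} of $U$. For vectors $v_\ell\in\C^{n_u}$, we write $M(v)$ and
$J(v)$ for the values at $U_\ell=v_\ell v_\ell^\her$. The design problem
and its convex relaxation are
\begin{align}
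 \Jnc&\coloneqq\max\Big\{J(v):\sum_{\ell}\Vert v_\ell\Vert^2\le E\Big\},
 \label{eq:nc}\\
 \Jcvx&\coloneqq\max\Big\{J(U):U_\ell\succeq0,\
 \sum_{\ell}\Tr U_\ell\le E\Big\}.\label{eq:cvx}
\end{align}
Both maxima exist by compactness, and $\Jnc\le\Jcvx$. These are problems
(11) and (18) of~\cite{CSRI25} after a rescaling: for episode length $T_i$,
power bound $\gamma^2$, and Fourier coefficients $\check u_\ell$, take
$v_\ell=\sqrt{T_i/(2k^2)}\,\check u_\ell$ and $E=\gamma^2T_i/4$.

We call $v$ a \emph{real input} if $v_{-\ell}=\overline{v_\ell}$ for all
$\ell$. As in~\cite{CSRI25}, this is not imposed in~\eqref{eq:nc}, and we
point out where it holds. Given a feasible $U$, an \emph{extracted design}
takes $v_\ell$ in the leading eigenspace of $U_\ell$ with
$\Vert v_\ell\Vert^2=\Tr U_\ell$. This is the normalization given at the
end of the proof in~\cite{CSRI25}. The statement in question is the
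following.
\begin{claim}[{\cite[Theorem~2]{CSRI25}}]\label{cl:source}
 The design extracted from the solution of~\eqref{eq:cvx}
 solves~\eqref{eq:nc}.
\end{claim}

\section{Hidden convexity for ARX systems}
We disprove Claim~\ref{cl:source} in Section~\ref{sec:counter} and prove a
corrected version in Section~\ref{sec:exact}. Section~\ref{sec:round} gives
a replacement for the extracted design that applies to all stable models.

\subsection{Failure of the unconditional statement}\label{sec:counter}
Take $p=q=1$, $n_y=n_u=2$, and $\hat A_1=\hat B_1=\frac12I$, so that
$\rho(\Acal)=\frac12$. Define
\begin{equation*}
 V\coloneqq\tfrac1{\sqrt2}\begin{bmatrix}I\\I\end{bmatrix},\quad
 W\coloneqq\tfrac1{\sqrt2}\begin{bmatrix}I\\-I\end{bmatrix},\quad
 D\coloneqq\diag(1,3).
\end{equation*}
The matrix $[V\ W]$ is orthogonal. For $E>1$, let
\begin{equation}\label{eq:S}
 S=VDV^\top+(E+3)WW^\top\succ0 .
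\end{equation}
The two poorly excited directions $Ve_1$ and $Ve_2$ are both cheapest to
excite at frequency zero, where a vector design can serve only one
direction.

\begin{theorem}\label{th:counter}
 For this instance and every $k\ge2$:
 \begin{enumerate}
  \item Problem~\eqref{eq:cvx} has the value $\Jcvx=E+2$ and the unique
  solution $U_0^*=\frac12\diag(E+1,E-1)$, $U_\ell^*=0$ for $\ell\ne0$.
  \item Every design extracted from $U^*$ has value $3$, while a feasible
  real input has a larger value. Hence Claim~\ref{cl:source} is false.
  \item The relaxation has a gap $\Jcvx-\Jnc\ge(E-1)/k^2$.
 \end{enumerate}
\end{theorem}
\begin{proof}
 Solving $(e^{j\omega}I-\Acal)F(\omega)=\Bcal$ gives
 \begin{equation}\label{eq:F}
  F(\omega)=e^{-j\omega}
  \begin{bmatrix}(2e^{j\omega}-1)^{-1}I\\I\end{bmatrix}.
 \end{equation}
 Thus $F_0=\sqrt2V$ and $V^\top F(\omega)=\sqrt2(2e^{j\omega}-1)^{-1}I$.
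 With $h_\ell\coloneqq2/(5-4\cos\frac{2\pi\ell}{k})$, we obtain
 \begin{equation}\label{eq:compress}
  V^\top M(U)V=D+\sum_{\ell\in[k]}h_\ell U_\ell .
 \end{equation}
 Here $h_0=2$ and $0<h_\ell\le h_1<2$ for $\ell\neq0$. Put
 $\eta\coloneqq1-h_1/2\in(0,1)$ and, for a feasible $U$, put
 $s\coloneqq\sum_{\ell\ne0}\Tr U_\ell$. Since $J(U)$ is at most half the
 trace of~\eqref{eq:compress},
 \begin{equation}\label{eq:trace}
  J(U)\le E+2-\eta s .
 \end{equation}

 \textit{Part 1: The relaxed solution.}
 We have $M(U^*)=(E+2)VV^\top+(E+3)WW^\top$, so $U^*$ is optimal
 by~\eqref{eq:trace}. Any solution $U$ must then have $s=0$ and
 $D+2U_0-(E+2)I\succeq0$. The trace of this matrix is at most zero, so the
 matrix vanishes and $U=U^*$.

 \textit{Part 2: The extracted design.}
 An extracted design has $v_0v_0^\her=Ee_1e_1^\top$ and $v_\ell=0$
 otherwise. Hence $M(v)=V\diag(2E+1,3)V^\top+(E+3)WW^\top$ and $J(v)=3$.
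 Now let $v_0'=\sqrt{(E+1)/2}\,e_1$, and divide the remaining energy
 $(E-1)/2$ equally over the index set $\{1,k-1\}$, using positive multiples
 of $e_2$. Then $v'$ is a feasible real input, and
 \begin{equation*}
 \begin{aligned}
  M(v')-3I={}&V\diag(E-1,0)V^\top+EWW^\top\\
  &+\sum_{\ell\ne0}F_\ell v_\ell'(F_\ell v_\ell')^\her .
 \end{aligned}
 \end{equation*}
 All terms are positive semidefinite. The kernel of the first line is
 spanned by $Ve_2$, where the quadratic form of the second line equals
 $h_1(E-1)/2>0$. Therefore $J(v')>3$.

 \textit{Part 3: The gap.}
 Let $v$ be feasible for~\eqref{eq:nc} and put $\Delta\coloneqq E+2-J(v)$.
 By~\eqref{eq:trace}, $\eta s\le\Delta$. Evaluating~\eqref{eq:compress} at
 a unit vector orthogonal to $v_0$ gives $J(v)\le3+2s$, that is,
 $E-1\le\Delta+2s$. Hence $\eta(E-1)\le(\eta+2)\Delta\le3\Delta$. Finally,
 $\sin\frac\pi k\ge\frac2k$ yields
 \begin{equation*}
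  \eta=\frac{8\sin^2(\pi/k)}{5-4\cos(2\pi/k)}
  \ge\frac{32}{9k^2}\ge\frac3{k^2},
 \end{equation*}
 and so $\Delta\ge(E-1)/k^2$.
\end{proof}

Rescaling the eigenvector $v_0$ does not help, because the second diagonal
entry of~\eqref{eq:compress} remains $3$. The example also locates the
error in~\cite{CSRI25}. In passing from (22) to (23), that proof fixes a
minimizing eigenvector of $M$ and assumes that maximizing the resulting
linear function of $U$ gives the same solutions. Here every unit minimizing
eigenvector of $M(U^*)$ has the form $V\xi$. The linear function is then
$\sum_\ell h_\ell\xi^\her U_\ell\xi$, and its only maximizer has
$U_0=E\xi\xi^\her\ne U_0^*$.

\begin{remark}
 The failure can occur in \cite[Algorithm~1]{CSRI25}. For $m=1$ and then
 $m=2$, with $d$ the $m$-th diagonal entry of $D$, let the regressors run
 through
 \begin{equation*}
  0,\quad\sqrt d\,Ve_m,\quad\sqrt d\,We_m,\quad0,\quad\sqrt{E+3-d}\,We_m,
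 \end{equation*}
 and let them be zero afterwards. For $T\ge10$ their Gram matrix
 is~\eqref{eq:S}. Also, $y_t=\frac12(y_{t-1}+u_{t-1})$ whenever $x_t\ne0$,
 so least squares returns $\hat A_1=\hat B_1=\frac12I$. For nearby data,
 all solutions of~\eqref{eq:cvx} are near $U^*$ by uniqueness and
 compactness. Since $U_0^*$ has distinct eigenvalues, the extracted designs
 have values near $3$ and remain worse than $v'$. If $\Sigma_w\succ0$, the
 Gaussian initial phase of the algorithm produces such data with positive
 probability.
\end{remark}

\subsection{Exact convexified input design}\label{sec:exact}
In Theorem~\ref{th:counter}, the smallest eigenvalue of $M(U^*)$ is double.
We now show that this multiplicity controls the rank of the solution. A
\emph{least-energy solution} is one that minimizes the energy among all
solutions of~\eqref{eq:cvx}. One exists by compactness, and it can be found
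by a second semidefinite program. That step is unnecessary if the solution
is unique. It is also unnecessary if $\sum_\ell F_\ell F_\ell^\her\succ0$:
adding $\varepsilon I$ to every block then increases $J$, so all solutions
have energy $E$.

\begin{theorem}\label{th:exact}
 Let $U^*$ be a least-energy solution of~\eqref{eq:cvx}, and let $r$ be the
 multiplicity of the smallest eigenvalue of $M(U^*)$. Then
 $\rank U_\ell^*\le r$ for all $\ell\in[k]$. In particular, if $r=1$, then
 $\Jnc=\Jcvx$ and every design extracted from $U^*$ solves~\eqref{eq:nc}.
\end{theorem}
\begin{proof}
 Let $\mathcal{K}$ be the $r$-dimensional eigenspace of $M(U^*)$ for the
 eigenvalue $\Jcvx$. If $\rank U_\ell^*>r$, the range of $U_\ell^*$
 contains some $z\ne0$ with $F_\ell z\perp\mathcal{K}$, since this imposes
 only $r$ linear conditions. Replace $U_\ell^*$ by
 $U_\ell^*-\varepsilon zz^\her$, which is positive semidefinite for small
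 $\varepsilon>0$. This subtracts $\varepsilon F_\ell z(F_\ell z)^\her$ from
 $M(U^*)$. The matrix is unchanged on $\mathcal{K}$, and for small
 $\varepsilon$ its eigenvalues on $\mathcal{K}^\perp$ stay above $\Jcvx$.
 We have found a solution of smaller energy, a contradiction. If $r=1$, an
 extracted design therefore satisfies $v_\ell v_\ell^\her=U_\ell^*$, so it
 is feasible and $J(v)=\Jcvx\ge\Jnc$.
\end{proof}

By Theorem~\ref{th:counter}, the last assertion fails already for $r=2$.
The condition $r=1$ can be checked on the computed solution. It holds a
priori if the two smallest eigenvalues of $S$ differ by more than
$\kappa^2E$, because $S\preceq M(U)\preceq S+\kappa^2EI$ for feasible $U$.
For $n_u=1$ no condition is needed, as every block has rank at most one.

\begin{remark}
 If $r=1$, the optimum is attained by a real input. Indeed, the blocks
 $\frac12(U_\ell^*+\overline{U_{-\ell}^*})$ have the same energy as $U^*$
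 and yield the matrix $\frac12(M(U^*)+\overline{M(U^*)})\succeq\Jcvx I$.
 They thus form a least-energy solution whose lowest eigenspace lies in
 $\mathcal{K}$. By Theorem~\ref{th:exact} they have rank at most one, and
 by symmetry they can be factored with $v_{-\ell}=\overline{v_\ell}$.
\end{remark}

\subsection{Approximate convexified input design}\label{sec:round}
When a block has higher rank, we move its rank-one components to free
frequencies nearby. Splitting each component equally to the left and to the
right cancels the first-order error.

\begin{theorem}\label{th:round}
 Let Assumption~\ref{ass:stable} hold and put $N\coloneqq n_xn_u$. From any
 solution $U^*$ of~\eqref{eq:cvx}, the construction below produces a real
 input $v$ that is feasible for~\eqref{eq:nc} and satisfies
 \begin{equation}\label{eq:bound}
  \Jcvx-E\Big(\frac{16\pi\kappa^2N}{k}\Big)^2\le J(v)\le\Jnc\le\Jcvx .
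 \end{equation}
\end{theorem}
\begin{proof}
 Only the first inequality needs proof. If $k<8N$, then $v=0$ suffices,
 since $\Jcvx\le\lmin(S)+\kappa^2E$. Assume $k\ge8N$.

 \textit{Part 1: Reduction to $N$ sinusoids.}
 Define $\Phi(\omega,z)\coloneqq\re(F(\omega)zz^\her F(\omega)^\her)$.
 Eigendecompositions of the blocks give
 \begin{equation}\label{eq:atoms}
  \re M(U^*)=S+\sum_a\Phi(\omega_a,z_a),\quad
  \sum_a\Vert z_a\Vert^2\le E,
 \end{equation}
 with $z_a\ne0$ and $\omega_a=2\pi\ell_a/k$. When $2\ell\equiv0$, the
 matrix $F_\ell$ is real and we decompose $\re U_\ell^*$ instead, so the
 corresponding $z_a$ are real. Since $\re M(U^*)$ and $M(U^*)$ have the
 same quadratic form on real vectors, $\lmin(\re M(U^*))\ge\Jcvx$.

 The vector $f=F(\omega)z$ satisfies $e^{j\omega}f=\Acal f+\Bcal z$.
 Multiplying each side by its conjugate transpose gives the state
 covariance identity (cf.~\cite{Geo02})
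 \begin{equation*}
  \Phi-\Acal\Phi\Acal^\top=\Bcal H+H^\top\Bcal^\top,
 \end{equation*}
 where $H=\re(z(\Acal f+\frac12\Bcal z)^\her)\in\R^{n_u\times n_x}$. The
 map $X\mapsto X-\Acal X\Acal^\top$ is injective by stability, so all
 $\Phi(\omega,z)$ lie in a real vector space of dimension at most $N$.

 If~\eqref{eq:atoms} has more than $N$ terms, take a nontrivial real
 relation $\sum_ac_a\Phi(\omega_a,z_a)=0$. Choose its sign so that
 $\sum_ac_a\Vert z_a\Vert^2\ge0$. Then some $c_a$ is positive, and we scale
 so that $\max_ac_a=1$. Replacing each $z_a$ by $\sqrt{1-c_a}\,z_a$
 preserves~\eqref{eq:atoms} and removes a term. Repeat until at most $N$
 terms remain.

 \textit{Part 2: Assigning frequencies.}
 Start with $\Omega=\{\ell:2\ell\equiv0\}$. For each $a$ in turn, choose
 $d_a\in[4N]$ such that neither $\ell_a+d_a$ nor $\ell_a-d_a$ lies in
 $\Omega$, and add these indices and their negatives to $\Omega$. A choice
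 exists because the $4N$ sets $\{\ell_a+d,\ell_a-d\}$, $d\in[4N]$, are
 disjoint for $k\ge8N$, while $|\Omega|\le4N-2$ before each step.

 Starting from $U=0$, for each $a$ and each sign add
 $\frac14z_az_a^\her$ to block $\ell_a\pm d_a$ and its conjugate to block
 $-(\ell_a\pm d_a)$. Different $a$ use different blocks, since
 $\Omega=-\Omega$ throughout. For a fixed $a$ we have
 $2(\ell_a\pm d_a)\not\equiv0$, so a matrix and a conjugate can meet in one
 block only if $2\ell_a\equiv0$. In that case $z_a$ is real and the two
 coincide. Hence every block has rank at most one. Moreover,
 $U_{-\ell}=\overline{U_\ell}$ and the energy is
 $\sum_a\Vert z_a\Vert^2$. Thus $U_\ell=v_\ell v_\ell^\her$ for a feasible
 real input $v$. With $\delta_a\coloneqq2\pi d_a/k\le8\pi N/k$,
 \begin{equation}\label{eq:split}
  M(v)=S+\frac12\sum_a\sum_{\pm}\Phi(\omega_a\pm\delta_a,z_a).
 \end{equation}

 \textit{Part 3: Error estimate.}
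 We have $R'=-je^{j\omega}R^2$ and $R''=e^{j\omega}R^2-2e^{2j\omega}R^3$.
 Therefore $\Vert F\Vert\le\kappa$, $\Vert F'\Vert\le\kappa^2$, and
 $\Vert F''\Vert\le3\kappa^3$, which gives
 $\Vert\partial_\omega^2\Phi(\omega,z)\Vert\le8\kappa^4\Vert z\Vert^2$.
 Expand~\eqref{eq:split} around the $\omega_a$. The first-order terms
 cancel, and Taylor's theorem with~\eqref{eq:atoms} yields
 \begin{equation*}
 \begin{aligned}
  \Vert M(v)-\re M(U^*)\Vert
  &\le4\kappa^4\sum_a\delta_a^2\Vert z_a\Vert^2\\
  &\le E\,(16\pi\kappa^2N/k)^2 .
 \end{aligned}
 \end{equation*}
 Since $\lmin$ is $1$-Lipschitz in the spectral norm, \eqref{eq:bound}
 follows.
\end{proof}

In Theorem~\ref{th:counter}, $\kappa$ and $N$ do not depend on $k$ or $E$.
Hence the order $E/k^2$ in~\eqref{eq:bound} cannot be improved by any
rounding method.

\begin{remark}
 The algorithm of~\cite{CSRI25} uses $T_i=3^iT_0$ and $k=2^ik_0$ in episode
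 $i$. The loss in~\eqref{eq:bound} is then at most
 \begin{equation*}
  64\pi^2\kappa^4N^2\gamma^2T_0k_0^{-2}\,(3/4)^i .
 \end{equation*}
 If the estimated models are stable and $\kappa$ stays bounded, this tends
 to zero even though $E$ grows like $3^i$. The constant is large, so the
 bound says little about early episodes.
\end{remark}

\section{Numerical Example}
We evaluate the instance of Section~\ref{sec:counter} with the
hyperparameters $\gamma=10$, $T_0=200$, and $k_0=10$ of~\cite{CSRI25}. The
first episode has $k=20$ and $E=15000$. Consider the input $v'$ from the
proof of Theorem~\ref{th:counter}. By~\eqref{eq:F},
$W^\top F(\omega)=(e^{-j\omega}-1)V^\top F(\omega)$. In the basis
$Ve_1,We_1,Ve_2,We_2$, the matrix $M(v')$ is therefore block diagonal, with
blocks $\diag(E+2,E+3)$ and
\begin{equation*}
 \begin{bmatrix}3&0\\0&E+3\end{bmatrix}
 +\frac{E-1}{1+4\sigma}
 \begin{bmatrix}1&-\sigma\\-\sigma&2\sigma\end{bmatrix},
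\end{equation*}
where $\sigma=1-\cos\frac{\pi}{10}<\frac1{20}$. Gershgorin's theorem gives
$J(v')\ge3+\frac{19}{24}(E-1)$. Together with Theorem~\ref{th:counter},
\begin{equation*}
 11877<\Jnc<14965<\Jcvx=15002,
\end{equation*}
whereas the extracted design has value $3$. Letting $E\to\infty$ shows that
the extracted design does not guarantee any fixed fraction of $\Jnc$. These
data are adversarial, and they do not contradict the simulations
in~\cite{CSRI25}, which concern a different system.

\section{Conclusion}
The semidefinite relaxation of E-optimal periodic input design is not exact
for all ARX systems, and keeping only leading eigenvectors can lose an
arbitrarily large factor. A short perturbation argument shows that the
method is exact at a least-energy solution whose optimal eigenvalue is
simple. For every stable model, the relaxation can be rounded to a real
input of the same period with a loss of order $E/k^2$, and this order is
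sharp. We leave open the best dependence on $\kappa$ and the dimensions, as
well as a finite sample analysis of the learning algorithm with the rounded
input.

\end{document}
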